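\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\Lt}{\mathcal{L}_t}
\newcommand{\err}{\operatorname{err}}

\title{Beyond Total Norm in Linear Graph Embedding:\\ Optimistic Generalization Bounds and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Zhang, Peng and Parameswaran bounded the generalization gap of a linear graph embedding through the total squared norm of its vectors. On a random graph with $n$ nodes and average degree $d$, their estimate has order $\sqrt{\ln n/d}$, however well the training data are fitted. We prove a bound that uses the individual norms and the training margins. It holds for every sampling distribution and for all embeddings at once. We show that (a) it implies their bound up to a constant when the average squared norm is at least a constant, and removes the factor $\ln n$ at every density; (b) on a random graph, if the norms have a bounded $p$-th moment and a fraction $L$ of the training margins is small, it gives the rate $L^{1/2-1/p}d^{-1/2}+d^{-p/(p+2)}$, which no learning algorithm can improve. For embeddings that fit all training edges, we also give a matching lower bound for essentially every prescribed list of norms.
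\end{abstract}

\section{Introduction}

A linear graph embedding assigns a vector to each node and scores a candidate edge by an inner product. On sparse networks such a model often has more parameters than training edges. Gao et al.~\cite{gao} explained its success by the small norm of the learned vectors. Their main theorem bounds the generalization gap, in any dimension, by the total squared norm times the spectral norm of a randomly signed adjacency matrix.

That theorem loses information in three ways. The spectral norm is at least of the order of the square root of the maximum degree, so the bound diverges even on random graphs of bounded average degree. The bound does not improve when the training error is small. Finally, it cannot tell whether the norm is spread evenly or carried by a few nodes. We will see that the last two points are linked: small training error yields a better rate only if something beyond the total norm is known.

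In this paper we bound the gap through the \emph{norm profile}, the list of the norms of all the vectors.
\begin{itemize}
\item We prove a bound that is a sum of one term per node. Each term depends on the norm of the node, the norms of its neighbors and the margins of its edges. The bound is \emph{optimistic}, meaning that it improves as the fit improves. It has no factor $\ln n$, and the profile may be chosen after seeing the data.
\item We prove lower bounds for a prescribed profile, both for random labels and for perfectly fitted labels. We also determine the minimax rate under each moment constraint on the norms, at every noise level.
\end{itemize}

\subsection*{Paper Outline}
Section~\ref{s:prelim} describes the model and the known bounds. Section~\ref{s:main} states the main theorem and the rates that follow from it. Section~\ref{s:lower} gives the lower bounds. Section~\ref{s:disc} discusses their meaning and limits, and Section~\ref{s:concl} concludes. The appendix contains further related work and all proofs.

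\section{Preliminaries}\label{s:prelim}

\subsection{The Statistical Model}
Let $V$ and $U$ be disjoint finite node sets, $W=V\cup U$ and $n=|W|$. Our upper bounds also cover homogeneous graphs: take two copies of each node and give them the same vector. The training examples $z_i=(a_i,b_i,y_i)$, $i=1,\dots,m$, are drawn independently from an arbitrary distribution $\mathcal P$ on $\mathcal Z=V\times U\times\{\pm1\}$. Thus $m$ counts positive and negative edges together. We write $i\sim v$ if $v\in\{a_i,b_i\}$, and $d_v$ for the number of such $i$.

An embedding is a map $\x:W\to\R^D$, with $D$ arbitrary. Its margin on $z=(a,b,y)$ is $t_\x(z)=y\,\x_a^T\x_b$. For a $1$-Lipschitz loss $l:\R\to[0,1]$, put
\[
\Lt(\x)=\frac1m\sum_{i=1}^m l(t_\x(z_i)),\qquad \Lg(\x)=\E_{z\sim\mathcal P}\,l(t_\x(z)).
\]
A loss with range $[0,B]$ reduces to this case by passing to $l(B\,\cdot)/B$ and $\x/\sqrt B$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a failure probability $\delta\in(0,1)$ we write $\zeta=\ln(1/\delta)$.

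Our running example is the \emph{uniform model}. Here $|V|=|U|=n_0\ge2$, the pair $(a,b)$ is uniform on $V\times U$, and $m=dn_0$, so that $d$ is the average degree.

\subsection{The Spectral Bound}
Theorem~1 of \cite{gao} states that, with probability $1-\delta$, all embeddings with $\sum_{v\in U}\|\x_v\|^2\le C_U$ and $\sum_{v\in V}\|\x_v\|^2\le C_V$ satisfy
\begin{equation}\label{e:gao}
\Lg(\x)-\Lt(\x)\le\frac{2C}{m}\,\E_\sigma\|A_\sigma\|_2+4\sqrt{\frac{2\ln(4/\delta)}m},\qquad C=\sqrt{C_UC_V}.
\end{equation}
Here $A_\sigma=\sum_i\sigma_i\e_{a_i}\e_{b_i}^T$ with independent random signs $\sigma_i$. (We use one sign per example, as symmetrization requires when a pair is repeated.) For random graphs and $C\asymp n$, Gao et al.\ estimate the bound as $\sqrt{\ln n/d}$ and suspect that the logarithm can be removed.

For $d\gtrsim\ln n$, sharp spectral norm estimates do remove it \cite{bvh}. For bounded $d$ they cannot. The Khintchine--Kahane inequality, applied to one row or column, gives
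\begin{equation}\label{e:dmax}
\E_\sigma\|A_\sigma\|_2\gtrsim\sqrt{d_{\max}},\qquad d_{\max}=\max_vd_v,
\end{equation}
and $d_{\max}$ tends to infinity with $n$.

\subsection{Bounds from Matrix Factorization}\label{s:mf}
The constraint in \eqref{e:gao} bounds the trace norm of the score matrix by $C$, so results on matrix completion apply. Shamir and Shalev-Shwartz~\cite{sss} obtain the distribution-free rate $(C\sqrt n/m)^{1/2}$. For $C\asymp n$ this needs average degree above $\sqrt n$. Foygel et al.~\cite{fsss} weight the trace norm by smoothed degrees and obtain $(rn\ln n/m)^{1/2}$ when the weighted norm is at most $\sqrt r$. They ask whether weighting by the observed degrees avoids the logarithm under independent sampling. Neither rate improves with the fit.

If \emph{every} squared norm is at most $\rho$, the max-norm bound of Srebro and Shraibman~\cite{ss} gives $\sqrt\epsilon$, where $\epsilon=\rho^2n/m$. For smooth losses, Srebro, Sridharan and Tewari~\cite{sst} turn this into $(\Lt\,\epsilon\ln^3m)^{1/2}+\epsilon\ln^3m$. These bounds depend on the longest vectors, and the optimistic one is vacuous at bounded degree.

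For a single halfspace with fixed features, Larsen and Schalburg~\cite{ls} prove an optimistic margin bound that matches the lower bound of Gr{\o}nlund, Kamma and Larsen~\cite{gkl}. In an embedding, however, the features of a node are the vectors of its neighbors, and they are learned from the same data.

\section{The Importance of the Norm Profile}\label{s:main}

\subsection{Generalization Analysis of an Individual Embedding}
The \emph{profile} of an embedding, and the \emph{weight} of an example, are
\[
q_v=\max\{1,\|\x_v\|^2\},\qquad w_i=q_{a_i}q_{b_i}.
\]
Let $Q=\sum_vq_v$ and $N=N(q)=\sum_v\ln(e+\ln q_v)$. The number $N$ is the cost of describing the profile approximately. It satisfies $n\le N\le Q$.

Choose $\gamma\in\R\cup\{\infty\}$ such that $l$ vanishes on $[\gamma,\infty)$. The choice $\gamma=\infty$ is always allowed, so this is no restriction on the loss. We mark the examples that are not fitted with room to spare:
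\[
\alpha_i=\one\{t_\x(z_i)<\gamma+1\},\qquad\bar\alpha=\frac1m\sum_i\alpha_i.
\]

\begin{theorem}[Generalization in Terms of the Norm Profile]\label{t:main}
For every distribution $\mathcal P$ and every $1$-Lipschitz loss $l:\R\to[0,1]$, with probability at least $1-\delta$, all embeddings $\x$ and all $\beta\in(0,1]$ satisfy
\begin{equation}\label{e:main}
\Lg(\x)-\Lt(\x)\ \lesssim\ \beta\bar\alpha+\frac{N+\zeta}{\beta m}+\frac1m\sum_{v\in W}\kappa_v(\beta),
\end{equation}
where
\[
\kappa_v(\beta)=\inf_{\lambda>0}\Big\{\lambda+\sum_{i\sim v}\min\Big(1,\frac{w_i}\lambda\Big)\big(\alpha_i+e^{-\beta\lambda/w_i}\big)\Big\}.
\]
For the clipped logistic loss $l(t)=\min\{1,\ln(1+e^{-t})\}$, the same statement holds with $\alpha_i=l(t_\x(z_i))$, in which case $\bar\alpha=\Lt(\x)$.
\end{theorem}

The right side is a function of the training data and the embedding. Two choices of $\beta$ explain its form. Taking $\beta=\min\{1,\sqrt{(N+\zeta)/m}\}$ and ignoring the fit gives
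\begin{equation}\label{e:slow}
\Lg-\Lt\lesssim\frac1m\sum_v\psi_v+\sqrt{\frac{N+\zeta}m},\qquad
\psi_v=\inf_{\lambda>0}\Big\{\lambda+\sum_{i\sim v}\min\Big(1,\frac{w_i}\lambda\Big)\Big\}.
\end{equation}
Taking $\beta=1$ for an embedding with $\bar\alpha=0$ gives
\begin{equation}\label{e:fast}
\Lg\lesssim\frac1m\sum_v\chi_v+\frac{N+\zeta}m,\qquad
\chi_v=\inf_{\lambda>0}\Big\{\lambda+\sum_{i\sim v}e^{-\lambda/w_i}\Big\}.
\end{equation}
We always have $\chi_v\le\psi_v\le\min\{d_v,\,2(\sum_{i\sim v}w_i)^{1/2}\}$. If the weights at $v$ are bounded and $d_v\ge1$, then $\psi_v$ has order $\sqrt{d_v}$, while $\chi_v$ has order $\ln(ed_v)$.

\subsection{Explicit Rates}
For $p\ge2$, define the degree-weighted moment
\[
M_p=\Big(\frac1{2m}\sum_vd_v\,q_v^{p/2}\Big)^{2/p}.
\]
We use the convention $0^0=1$.

\begin{corollary}\label{c:rates}
In either setting of Theorem~\ref{t:main}, with probability at least $1-\delta$, all $\x$ and all $p\in[2,\infty)$ satisfy
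\begin{equation}\label{e:p}
\Lg(\x)-\Lt(\x)\lesssim\bar\alpha^{\frac12-\frac1p}\,\varepsilon_p^{\frac12}+\varepsilon_p^{\frac p{p+2}},\qquad\varepsilon_p=\frac{p\,(QM_p+\zeta)}m.
\end{equation}
This remains true if each $d_v$ in $M_p$ is replaced by $\E d_v$. Moreover, whenever $\varepsilon=(Q\max_vq_v+\zeta)/m\le1$,
\begin{equation}\label{e:inf}
\Lg(\x)-\Lt(\x)\lesssim\sqrt{\varepsilon\,\bar\alpha\ln(e/\bar\alpha)}+\varepsilon\ln(e/\varepsilon).
\end{equation}
\end{corollary}

\noindent\textbf{Recovering the Spectral Bound:}
Rescale the two sides by reciprocal factors so that $C_U=C_V=C$. No score changes, and $Q\le n+2C$. Since $M_2\le d_{\max}Q/(2m)$, the case $p=2$ gives
\[
\Lg-\Lt\lesssim\frac{(n+C)\sqrt{d_{\max}}}m+\sqrt{\frac\zeta m}.
\]
By \eqref{e:dmax}, this implies \eqref{e:gao} up to a constant whenever $C\gtrsim n$.

\medskip\noindent\textbf{Removing the Logarithm:}
In the uniform model, the version with expected degrees gives
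\[
\Lg-\Lt\lesssim\frac{1+C/n}{\sqrt d}+\sqrt{\frac\zeta m}
\]
for every $d$. This is the rate suspected in \cite{gao}, and it holds in the range where \eqref{e:gao} diverges.

For a general distribution, consider the empirically weighted class of \cite{fsss}. Each of its matrices has a factorization with $\sum_{v\in V}\frac12(d_v/m+1/|V|)\|\x_v\|^2\le\sqrt r$, and likewise for $U$. Hence $Q/n$ and $M_2$ are at most $1+2\sqrt r$. For $r\ge1$ the gap is therefore $\lesssim\sqrt{(rn+\zeta)/m}$. So for bounded losses the logarithm they asked about is absent from the generalization gap.

\medskip\noindent\textbf{Faster Rates:}
The main gain is polynomial in the degree. In the uniform model, take an embedding with $\bar\alpha=0$ whose norms have a bounded sixth moment. Then \eqref{e:p} gives $O(d^{-3/4})$. The trace-norm bounds give at best $d^{-1/2}$. The max-norm bounds can be vacuous, since the largest squared norm can have order $n^{1/3}$. When all norms are bounded, \eqref{e:inf} has the form of the tight halfspace bound of \cite{ls}, and gives $O(\ln(ed)/d)$ for $\bar\alpha=0$.

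\section{Demonstrating Tightness via Lower Bounds}\label{s:lower}

Let $\err(\x)=\mathcal P(t_\x\le0)$ be the link prediction error. To bound it we use the ramp loss $\min\{1,(1-t)_+\}$ with $\gamma=1$. Then $\err\le\Lg$ and $\Lt\le\bar\alpha$, and $\bar\alpha$ is the fraction of training margins below $2$.

Our first result shows that the node terms in \eqref{e:slow} and \eqref{e:fast} are needed for each profile separately. For $q\in[1,\infty)^W$, let $\mathcal X_q$ be the set of embeddings with $\|\x_v\|^2\le q_v$ for all $v$. In the next theorem the weights are computed from this $q$.

\begin{theorem}[Tightness for a Prescribed Profile]\label{t:profile}\leavevmode
\begin{itemize}
\item[(a)] Let the pairs have any distribution, let the labels be independent fair signs, and let $l(t)=\min\{1,(1-t)_+/2\}$. For every $q$ and every sample, some $\x\in\mathcal X_q$ has
\[
\Lg(\x)-\Lt(\x)\ge\frac1{8m}\sum_v\psi_v^\circ,
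\]
where $\psi_v^\circ$ is $\psi_v$ computed from the examples whose pair occurs only once.
\item[(b)] Consider the uniform model with $d$ dividing $n_0$, and with two-community labels $y=s_as_b$ for fixed signs $s_v$. For every $q$ with $4\le q_v\le\exp(e^d)$ for all $v$,
\[
\E\max\{\err(\x):\x\in\mathcal X_q,\ \bar\alpha(\x)=0\}\ \asymp\ \frac1m\sum_v\E\chi_v.
\]
\end{itemize}
\end{theorem}

The second result covers all noise levels and all learning algorithms. Let
\[
\mathcal H=\Big\{\x:\frac1n\sum_vq_v^{p/2}\le\rho^{p/2}\Big\},\qquad L^*(\mathcal P)=\min_{\x\in\mathcal H}\mathcal P(t_\x<2).
\]

\begin{theorem}[Minimax Rate under a Moment Constraint]\label{t:minimax}
Let $2\le p<\infty$, $\rho\ge8$, $\rho^2\le d\le n_0$ and $0\le L\le1$. In the uniform model,
\[
\inf_{\hat\x}\ \sup_{\mathcal P:\,L^*(\mathcal P)\le L}\big[\E\err(\hat\x)-L^*(\mathcal P)\big]\ \asymp_p\
L^{\frac12-\frac1p}\Big(\frac{\rho^2}d\Big)^{\frac12}+\Big(\frac{\rho^2}d\Big)^{\frac p{p+2}}.
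\]
The infimum is over all learning algorithms, whose output need not lie in $\mathcal H$. The constants depend only on $p$. Every minimizer of $\bar\alpha$ over $\mathcal H$ attains the rate.
\end{theorem}

\section{Discussion}\label{s:disc}

At $p=2$, the rate in Theorem~\ref{t:minimax} is $\rho/\sqrt d$ even for $L=0$. So no bound that sees only the total squared norm and the training error can beat $d^{-1/2}$. The obstruction is a small set of long vectors, on which every other node can store many labels cheaply. Higher moments limit such sets, and the exponent rises from $1/2$ towards $1$.

Theorem~\ref{t:main} also suggests what replaces the dimension as a parameter count. In its proof, node $v$ is described by about $\beta\lambda$ bits, and $e^{-\beta\lambda/w_i}$ bounds the chance that this description misjudges example $i$. For a perfectly fitted graph, $\chi_v$ acts as the effective number of parameters of $v$.

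The results have limits. We have not optimized the constants, so the comparisons concern rates. When $C\ll n$, the bound \eqref{e:gao} can be smaller than ours, because we round short vectors up to unit length. Theorem~\ref{t:profile}(a) matches \eqref{e:slow} only up to repeated pairs and the additive term. Between random and perfectly fitted labels, we prove tightness for moment classes and not for each profile. The lower bounds leave the dimension unrestricted.

\section{Conclusion}\label{s:concl}

We have bounded the generalization gap of a linear graph embedding by a sum of local terms that depend on individual norms and margins. The bound stays informative at bounded average degree. It gives the optimal rate under every moment constraint of order $p\ge2$, and for $p>2$ and a good fit this rate is polynomially faster than the total norm alone can guarantee.

\newpage
\section*{Appendix}

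\subsection*{Other Related Works}
Davison~\cite{davison} studies the asymptotics of norm-regularized network embeddings, and Suzuki et al.~\cite{suzuki} prove fast rates for embeddings scored by distances. Foygel and Srebro~\cite{fs} apply optimistic rates to the max norm. Local max norms \cite{local} interpolate between the trace norm and the max norm, as our moment classes do. Two-sided estimates are now available for spectral norms of matrices with independent entries \cite{meller}, but any use of them in \eqref{e:gao} is subject to \eqref{e:dmax}.

Our proofs borrow several ideas. Grothendieck's inequality was used to bound Rademacher complexity in \cite{ss}. Comparison with a process that has one Gaussian variable per node appears in \cite{vh}. Setting aside some entries by boundedness of the loss is from \cite{sss}, and trimming large degrees goes back at least to \cite{fo}. Random hyperplane sketches are from \cite{gw,charikar}. Random discretization for margin bounds goes back to \cite{sfbl}. It was developed for halfspaces in \cite{gkl,ls}, and \cite{ls} combines it with contraction. The lower bounds adapt the rarely-sampled-points argument of \cite{gkl} and the hypercube method of \cite{dl}. What we add is a sketch whose length varies from node to node, and its use at successive precisions to locate the support of the loss.

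\subsection*{Proof of Theorem~\ref{t:main}}
Write $Pg=\E_{z\sim\mathcal P}g(z)$, $\hat Pg=\frac1m\sum_ig(z_i)$ and $l_\x=l\circ t_\x$. Since $\mathcal Z$ is finite, suprema of empirical processes may be taken over countable dense subclasses. We use symmetrization, contraction and the Sudakov--Fernique comparison \cite{lt}, together with three further facts.
\begin{itemize}
\item \emph{Grothendieck's inequality.} For a real matrix $(c_{ab})$ and vectors $\xi_v$ of norm at most $1$, we have $\sum c_{ab}\xi_a^T\xi_b\le2\max_{s\in\{\pm1\}^W}\sum c_{ab}s_as_b$.
\item \emph{Bousquet's inequality} \cite{bousquet}. Let $Z=\sup_f\sum_if(z_i)$ over a countable class with $Pf=0$, $|f|\le1$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-\zeta}$,
\[
Z\le\E Z+\sqrt{2\zeta(m\sigma^2+2\E Z)}+\zeta/3\le2\E Z+\sqrt{2\zeta m\sigma^2}+\tfrac43\zeta.
\]
\item For fixed $g:\mathcal Z\to[0,1]$, each of
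\begin{equation}\label{e:chern}
mPg\le2m\hat Pg+2\zeta,\qquad m\hat Pg\le2mPg+\zeta
\end{equation}
holds with probability at least $1-e^{-\zeta}$. This follows from Markov's inequality, since $Pe^{-g}\le e^{-Pg/2}$ and $Pe^g\le e^{2Pg}$.
\end{itemize}

In the next three lemmas we fix $q\in[1,\infty)^W$, positive integers $(h_v)_{v\in W}$, and $\beta=16^{-J}$ with $J\ge0$ an integer. Put $H=\sum_vh_v$. Define functions of $z=(a,b,y)$ by
\[
w=q_aq_b,\qquad h=\min(h_a,h_b),\qquad\eta=\min\{1,\beta(1+w/h)\},\qquad\phi=e^{-h/w}.
\]
Note that $\beta\le\eta\le1$. Call $z$ \emph{light} if $w\le h$. Let $\alpha_\x=\one\{t_\x<\gamma+1\}$.

\begin{lemma}[A fixed set of examples]\label{l:set}
Fix $T\subseteq\mathcal Z$, $\theta\in[\beta,1]$ and $\zeta>0$. With probability at least $1-e^{-\zeta}$,
\[
\sup_{\x\in\mathcal X_q}m(P-\hat P)(\one_Tl_\x)\lesssim\frac{\theta(H+\zeta)}\beta+\frac{mP(\eta\one_T)}\theta.
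\]
\end{lemma}

\begin{proof}
Since $0\le l\le1$, the part of $T$ where $\eta=1$ contributes at most $mP(\eta\one_T)$. So assume $\eta<1$ on $T$. Then $\beta w/h_v\le\eta$ on $T$ for both endpoints $v$.

Let $Z$ be the supremum and $I=\{i:z_i\in T\}$. Symmetrization, contraction and Grothendieck's inequality give
\[
\E Z\le2\,\E\sup_{\x\in\mathcal X_q}\sum_{i\in I}\sigma_i\x_{a_i}^T\x_{b_i}
\le4\,\E\max_{s\in\{\pm1\}^W}\sum_{i\in I}\sigma_i\sqrt{w(z_i)}\,s_{a_i}s_{b_i}.
\]
Condition on the sample. By Jensen's inequality, replacing the $\sigma_i$ by standard Gaussians costs a factor $\sqrt{\pi/2}$. For signs we have
\[
(s_as_b-s'_as'_b)^2\le(s_a-s'_a)^2+(s_b-s'_b)^2.
\]
So the increments of the resulting process are dominated by those of $\sum_vg_vs_v\sqrt{R_v}$, where the $g_v$ are independent standard Gaussians and $R_v=\sum_{i\in I,\,i\sim v}w(z_i)$. The latter process has expected maximum $\sqrt{2/\pi}\sum_v\sqrt{R_v}$. By Sudakov--Fernique,
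\[
\E Z\le4\,\E\sum_v\sqrt{R_v}\le2\sum_v\Big(\frac{\theta h_v}\beta+\frac{\beta\,\E R_v}{\theta h_v}\Big)
\le\frac{2\theta H}\beta+\frac{4mP(\eta\one_T)}\theta.
\]
Apply Bousquet's inequality with $\sigma^2=P\one_T$. To finish, use $\sqrt{2\zeta mP\one_T}\le\theta\zeta/\beta+\beta mP\one_T/\theta$, together with $\beta\le\eta$ and $\zeta\le\theta\zeta/\beta$.
\end{proof}

\begin{lemma}[Sketches of unequal length]\label{l:sketch}
Let $j\ge0$ be an integer and $\Delta_j=2^{-j}/4$. There is a set $\mathcal F_j$ of at most $2^{240\cdot8^jH}$ functions on $\mathcal Z$, depending only on $j$, $q$ and $(h_v)$, with the following property. For each $\x\in\mathcal X_q$ there is a random $f\in\mathcal F_j$ such that every light $z$ satisfies
\[
\Pr\big(|f(z)-t_\x(z)|>\Delta_j\big)\le32^{-j}\phi(z).
\]
\end{lemma}

\begin{proof}
Assign a string of $240\cdot8^jh_v$ bits to each node $v$. Given $z=(a,b,y)$, let $\hat\omega$ be the fraction of the first $240\cdot8^jh$ positions at which the strings of $a$ and $b$ differ. Set $f(z)=y\sqrt w\cos(\pi\hat\omega)$. Let $\mathcal F_j$ consist of the functions obtained from all assignments.

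Given $\x$, add one private coordinate to each vector so that $\|\x_v\|^2=q_v$. The margins do not change. Let the $k$-th bit of $v$ be the sign of $\mathbf g_k^T\x_v$, where $\mathbf g_1,\mathbf g_2,\dots$ are independent standard Gaussian vectors shared by all nodes. The bits of $a$ and $b$ differ independently with probability $\omega$, where $\pi\omega$ is the angle between their vectors. Thus $t_\x(z)=y\sqrt w\cos(\pi\omega)$ and $|f(z)-t_\x(z)|\le\pi\sqrt w\,|\hat\omega-\omega|$. If $h/w\ge1$, Hoeffding's inequality bounds the probability in question by
\[
2\exp\Big(-\frac{30}{\pi^2}\,2^j\,\frac hw\Big)\le2e^{1-3\cdot2^j}e^{-h/w}\le32^{-j}\phi(z).\qedhere
\]
\end{proof}

\begin{lemma}[Locating the support of the loss]\label{l:chain}
For $\zeta>0$, with probability at least $1-e^{-\zeta}$, all $\x\in\mathcal X_q$ satisfy
\[
m(P-\hat P)l_\x\lesssim\frac{H+\zeta}\beta+m\hat P\big(\eta(\alpha_\x+\phi)\big).
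\]
\end{lemma}

\begin{proof}
Given $f_j\in\mathcal F_j$ for $0\le j\le J$, let $S_j=\{z\text{ light}:f_j(z)<\gamma+3\Delta_j\}$. Define disjoint sets
\[
T_0=S_0\cup\{z\text{ not light}\},\qquad T_j=S_j\setminus(S_0\cup\dots\cup S_{j-1})\quad(1\le j\le J).
\]
Let $\mathcal T_j$ be the family of all sets that can arise as $T_j$. It does not depend on the sample, and $\ln|\mathcal T_j|\le240H\ln2\sum_{k\le j}8^k\le240\cdot8^jH$.

Put $\zeta_j=8^j(243H+\zeta)$. For each $j\le J$, apply Lemma~\ref{l:set} to every $T\in\mathcal T_j$, with parameters $\theta=16^{-j}$ and $\zeta_j$. Also apply the first inequality of \eqref{e:chern}, with parameter $\zeta_0$, to $\eta\phi$ and to $\eta\one_T$ for every $T\in\mathcal T_0$. The total failure probability is at most $e^{-\zeta}(2e^{-3}+\sum_je^{-3\cdot8^j})<e^{-\zeta}$. Suppose that all these inequalities hold. In particular,
\begin{equation}\label{e:E}
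\mathcal E:=m(P+\hat P)(\eta\phi)\le3m\hat P(\eta\phi)+2\zeta_0.
\end{equation}

Now take any $\x\in\mathcal X_q$. By averaging in Lemma~\ref{l:sketch}, we can choose $f_j\in\mathcal F_j$ such that the set $F_j=\{z\text{ light}:|f_j(z)-t_\x(z)|>\Delta_j\}$ satisfies
\begin{equation}\label{e:bad}
m(P+\hat P)(\eta\one_{F_j})\le32^{-j}\mathcal E.
\end{equation}
This choice depends on the sample, which is allowed because the inequalities above hold for all choices. We make three observations.

First, on $S_0\setminus F_0$ we have $t_\x<\gamma+4\Delta_0=\gamma+1$. On examples that are not light we have $\phi\ge1/e$. Hence $\one_{T_0}\le\alpha_\x+\one_{F_0}+e\phi$, and
\[
mP(\eta\one_{T_0})\le2m\hat P(\eta\one_{T_0})+2\zeta_0\le2m\hat P(\eta\alpha_\x)+2(1+e)\mathcal E+2\zeta_0.
\]

Second, let $j\ge1$ and $z\in S_j\setminus(F_j\cup F_{j-1})$. Then $f_{j-1}(z)\le f_j(z)+3\Delta_j<\gamma+3\Delta_{j-1}$, so $z\in S_{j-1}$. Therefore $T_j\subseteq F_j\cup F_{j-1}$, and \eqref{e:bad} gives $mP(\eta\one_{T_j})\le33\cdot32^{-j}\mathcal E$.

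Third, if $l_\x(z)>0$ then $t_\x(z)<\gamma$. If such a $z$ is light and outside $F_J$, it lies in $S_J$. So $l_\x$ vanishes outside $T_0\cup\dots\cup T_J\cup F_J$. Also $mP\one_{F_J}\le16^J32^{-J}\mathcal E\le\mathcal E$, because $\eta\ge16^{-J}$.

Together these give
\begin{align*}
m(P-\hat P)l_\x&\le\mathcal E+\sum_{j=0}^Jm(P-\hat P)(\one_{T_j}l_\x)\\
&\lesssim\mathcal E+\sum_{j=0}^J\Big(\frac{H+\zeta_j}{16^j\beta}+16^jmP(\eta\one_{T_j})\Big)
\lesssim\frac{H+\zeta}\beta+m\hat P(\eta\alpha_\x)+\mathcal E,
\end{align*}
since both series decay like $2^{-j}$. Now use \eqref{e:E}.
\end{proof}

\noindent\textbf{Uniformity in the Parameters:}
Let each $q_v$ range over $\{1,2,4,\dots\}$, each $h_v$ over the positive integers, and $\beta$ over the powers of $1/16$ in $[m^{-1/2},1]$. Apply Lemma~\ref{l:chain} to each choice, with $\zeta$ replaced by
\[
\zeta+2H+2N(q)+\ln(2\beta^2m).
\]
The total failure probability is at most $e^{-\zeta}=\delta$, because
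\[
\sum_{h\ge1}e^{-2h}\sum_{k\ge0}(e+k\ln2)^{-2}<1,\qquad\sum_\beta\frac1{2\beta^2m}<1.
\]
Since $w\ge1$, we have $\eta\phi\ge\beta e^{-H}$. The inequality $1+\ln s\le s$, at $s=\beta^2me^{-H}$, then gives
\[
\ln(2\beta^2m)\le H+\beta^2me^{-H}\le H+\beta m\hat P(\eta\phi).
\]
So with probability at least $1-\delta$, all these parameter choices and all $\x\in\mathcal X_q$ satisfy
\begin{equation}\label{e:disc}
m(P-\hat P)l_\x\lesssim\frac{H+N(q)+\zeta}\beta+m\hat P\big(\eta(\alpha_\x+\phi)\big).
\end{equation}

\noindent\textbf{Rounding:}
Take any $\x$, with profile $q$, and any $\beta\in(0,1]$. We may assume $\beta\ge m^{-1/2}$. Indeed, raising a smaller $\beta$ to $m^{-1/2}$ does not increase the last two terms of \eqref{e:main}, and the first term becomes at most $m^{-1/2}\le N/(\beta m)$.

Take any numbers $\lambda_v>0$. Choose a power $\beta'\in[\beta,16\beta)$ of $1/16$, powers of two $q'_v\in[q_v,2q_v)$, and $h_v=\lceil8\beta\lambda_v\rceil$. Apply \eqref{e:disc} with $(\beta',q',h)$. We have $H/\beta'\le8\sum_v\lambda_v+n/\beta$ and $N(q')\le2N(q)$.

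For an example $i$, let $v$ be an endpoint with the smaller $h_v$. Then $s:=h_v/(q'_{a_i}q'_{b_i})\ge2\beta\lambda_v/w_i$, and so $\beta'/s\le8w_i/\lambda_v$. Using $1+s\le2e^{s/2}$, we obtain
\begin{align*}
\eta(z_i)&\le16\beta+8\min(1,w_i/\lambda_v),\\
\eta(z_i)\phi(z_i)&=\min\Big\{1,\frac{\beta'}s(1+s)\Big\}e^{-s}\le16\min(1,w_i/\lambda_v)\,e^{-\beta\lambda_v/w_i}.
\end{align*}
Adding the nonnegative terms for the other endpoint gives
\begin{equation}\label{e:lam}
m(P-\hat P)l_\x\lesssim\beta\sum_i\alpha_i+\frac{N+\zeta}\beta+\sum_v\Big[\lambda_v+\sum_{i\sim v}\min\Big(1,\frac{w_i}{\lambda_v}\Big)\big(\alpha_i+e^{-\beta\lambda_v/w_i}\big)\Big].
\end{equation}
Taking the infimum over the $\lambda_v$ proves \eqref{e:main}.

\medskip\noindent\textbf{The Clipped Logistic Loss:}
Write $l=\sum_{k\ge0}l_k$, where $l_0=(l-l(0))_+$ and $l_k=(\min\{l,l(k-1)\}-l(k))_+$ for $k\ge1$. With $c_k=e^{1-k}$, the function $l_k/c_k$ is $1$-Lipschitz, takes values in $[0,1]$ and vanishes on $[k,\infty)$. Apply \eqref{e:lam} to it with $\gamma=k$ and failure probability $2^{-k-1}\delta$. Multiply by $c_k$ and sum over $k$, using the same $\beta$ and $\lambda_v$ throughout. The right side of \eqref{e:lam} is affine in $\zeta$ and the $\alpha_i$. The claim follows from
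\[
\sum_kc_k(k+1)\lesssim1,\qquad\sum_kc_k\one\{t<k+1\}\lesssim\min(1,e^{-t})\lesssim l(t).
\]
This completes the proof of Theorem~\ref{t:main}.\qed

\subsection*{Proof of Corollary~\ref{c:rates}}
We use only that $\alpha_i\in[0,1]$. Put $s=p/2$ and $\epsilon=\varepsilon_p/p$. We may assume $\varepsilon_p\le1$, since the gap is at most $1$.

In $\kappa_v$ choose $\lambda=\mu M_pq_v$, with $\mu>0$ to be fixed. For an incidence $i\sim v$ whose other endpoint is $v'$, let $\xi=q_{v'}/M_p$, so that $w_i/\lambda=\xi/\mu$. Let $\mathbb A$ denote the average over all $2m$ incidences. Then $\mathbb A\xi^s=1$ and $\mathbb A\alpha=\bar\alpha$. Since $N\le Q\le QM_p$, Theorem~\ref{t:main} gives
\begin{equation}\label{e:avg}
\Lg-\Lt\lesssim\beta\bar\alpha+\epsilon/\beta+\mu\epsilon+\mathbb A\big[\min(1,\xi/\mu)(\alpha+e^{-\beta\mu/\xi})\big].
\end{equation}
Set
\[
\theta=\max\{\bar\alpha,\varepsilon_p^{s/(s+1)}\},\qquad G=\big(\varepsilon_p\theta^{1-1/s}\big)^{1/2},\qquad\beta=G/\theta,\qquad\mu=G/\epsilon.
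\]
Then $\beta\le1$ and $\beta\mu=p\theta^{-1/s}\ge1$. So each of the first three terms in \eqref{e:avg} is at most $G$. H\"older's inequality gives $\mathbb A[\xi\alpha]\le\theta^{1-1/s}$. Since $e^{-t}\le(p/t)^{s-1}$ for $t>0$,
\[
\mathbb A\big[\xi e^{-\beta\mu/\xi}\big]\le\Big(\frac p{\beta\mu}\Big)^{s-1}\mathbb A\xi^s=\theta^{1-1/s}.
\]
The last term of \eqref{e:avg} is thus at most $2\theta^{1-1/s}/\mu=2G/p$. Finally, $G$ is at most the right side of \eqref{e:p}.

For expected degrees, apply the second inequality of \eqref{e:chern} to $\frac12(\one\{a\in W'\}+\one\{b\in W'\})$ for all $2^n$ sets $W'\subseteq W$. With probability at least $1-\delta$, this gives
\[
\sum_v(d_v-2\E d_v)_+\le2(n+\zeta).
\]
Define $M_p$, and hence $\xi$, with expected degrees. Inequality \eqref{e:avg} still holds. For each $v'$, keep $\min(d_{v'},\lfloor2\E d_{v'}\rfloor)$ of the incidences whose other endpoint is $v'$. At most $3(n+\zeta)$ incidences are discarded, and they contribute $\lesssim\epsilon\le G$ to \eqref{e:avg}. The kept ones contribute at most $2$ to $\mathbb A\xi^s$, so the argument above applies to them. Replacing $\delta$ by $\delta/2$ changes only the constant.

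For \eqref{e:inf}, let $\theta=\max(\bar\alpha,\varepsilon)$ and $p=2\ln(e/\theta)$. Then $\theta^{-2/p}\le e$ and $\varepsilon_p\le p\varepsilon$. Hence $\bar\alpha^{1/2-1/p}\le\sqrt{e\theta}$, and
\[
(p\varepsilon)^{\frac p{p+2}}\le\sqrt{p\varepsilon}\,\max(p\varepsilon,\theta)^{\frac12-\frac2{p+2}}\le e\sqrt{p\varepsilon\max(p\varepsilon,\theta)}.
\]
So the gap is $\lesssim\sqrt{p\varepsilon\theta}+p\varepsilon$, which gives \eqref{e:inf}.\qed

\subsection*{Proof of Theorem~\ref{t:profile}}
Vectors $\e$ with distinct subscripts are orthonormal.

\medskip\noindent\textbf{Part (a):}
Since $l(t)+l(-t)=1$, every embedding has $\Lg=1/2$. By symmetry, assume that $V$ carries at least half of $\sum_v\psi_v^\circ$. All sums below run over examples whose pair occurs once.

Put $\x_b=\sqrt{q_b}\,\e_b$ for $b\in U$. If $a\in V$ has no such example, put $\x_a=0$ and $\lambda_a=0$. Otherwise let $\lambda_a>0$ solve $\lambda_a=\sum_{i\sim a}t_i$, where $t_i=\min(1,w_i/\lambda_a)$. A solution exists by continuity. In both cases $\psi_a^\circ\le2\lambda_a$. Put
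\[
\x_a=\sum_{i\sim a}\frac{y_it_i}{\sqrt{q_{b_i}}}\,\e_{b_i},\qquad\text{so that}\qquad
\|\x_a\|^2=q_a\sum_{i\sim a}\frac{t_i^2}{w_i}\le q_a\sum_{i\sim a}\frac{t_i}{\lambda_a}=q_a.
\]
These examples have margins $t_i\in[0,1]$, and repeated pairs have margin $0$. The gap is therefore $\frac1{2m}\sum_a\lambda_a\ge\frac1{8m}\sum_v\psi_v^\circ$.

\medskip\noindent\textbf{Part (b), Upper Bound:}
Suppose that $X\ge0$ has mean $\mu>0$ and variance at most $\mu$, and let $k\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{e:second}
\E\min(X,k)\ge\E\frac{kX}{X+k}\ge\frac{k\mu^2}{\E[X(X+k)]}\ge\frac{k\mu}{\mu+1+k}\ge\frac13\min(\mu,k).
\end{equation}
Both $\chi_v$ and $N$ are nondecreasing in the profile. Integrating the tail bound \eqref{e:fast} bounds the expected maximum by a constant times $(\sum_v\E\chi_v+N(q))/m$. Considering $\lambda\ge q_v$ and $\lambda<q_v$ separately shows that $\chi_v\ge\min(q_v,d_v/e)$. By \eqref{e:second} and the assumption on $q_v$, we get $\E\chi_v\gtrsim\min(q_v,d)\gtrsim\ln(e+\ln q_v)$. So the term $N(q)$ is absorbed.

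\medskip\noindent\textbf{Part (b), Lower Bound:}
Replacing $\x_v$ by $s_v\x_v$, we may assume that all labels are $+1$. By symmetry it suffices to prove the lower bound with $\sum_{a\in V}\E\chi_a$.

Sort $U$ by decreasing $q_b$ and cut it into $d$ equal \emph{blocks}. Let $r_s$ be the least $q_b$ in block $s$. Each combination of a node $a\in V$ and a block has probability $1/m$. We group the block indices into \emph{buckets} as follows. For each $\ell\in\{1,2,4,\dots\}$, split the odd multiples of $\ell$ into consecutive groups of $\ell$. The buckets are disjoint, and $\{1,\dots,s\}$ contains at least $\lfloor s/(2\ell^2)\rfloor$ complete buckets of size $\ell$. If the block of $b$ belongs to bucket $I$, put
\[
\x_b=\sqrt2\,\e_0+\sqrt{q_b/2}\;\e_I.
\]
Then $\|\x_b\|^2\le q_b$, since $q_b\ge4$.

Fix $a\in V$, and write $\omega_s=q_ar_s\ge16$. For a given $s\le d$ and $\ell$, consider the complete buckets of size $\ell$ within $\{1,\dots,s\}$. Let $X$ be the number of these that contain no training neighbor of $a$. Select $\min(X,\lfloor\omega_s/16\rfloor)$ such buckets, and put
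\[
\x_a=\sqrt2\,\e_0-\sqrt{8/r_s}\sum_{I\text{ selected}}\e_I.
\]
Then $\|\x_a\|^2\le2+q_a/2\le q_a$. The score of $(a,b)$ is at most $0$ on selected buckets and equals $2$ elsewhere. Doing this for each $a$ gives $\bar\alpha=0$ and $\err(\x)=\frac1m\sum_aY_a$, where $Y_a=\ell\min(X,\lfloor\omega_s/16\rfloor)$.

It remains to choose $(s,\ell)$ so that $\E Y_a\gtrsim\E\chi_a$. Define
\[
g=1+\max_{s,\ell}\min\{\ell\omega_s,\ se^{-3\ell}\}.
\]
A bucket of size $\ell$ contains no training neighbor of $a$ with probability $(1-\ell/m)^m\ge e^{-2\ell}$, since $\ell/m\le1/2$. For two such buckets these events are negatively correlated, because $1-2\ell/m\le(1-\ell/m)^2$. So \eqref{e:second} applies to $X$.

If $g\le2$, take $s=\ell=1$, which gives $\E Y_a\ge e^{-2}\gtrsim g$. Otherwise take a maximizing pair. Then $s\ge e^{3\ell}\ge2\ell^2$, and
\[
\E Y_a\ge\frac\ell3\min\Big\{\frac{se^{-2\ell}}{4\ell^2},\frac{\omega_s}{32}\Big\}\gtrsim g.
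\]

Finally we show that $\E\chi_a\lesssim g$. For $e^3g\le s\le d$, let $\ell$ be the largest power of two with $se^{-3\ell}\ge g$. The definition of $g$ forces $\ell\omega_s<g$, and maximality gives $se^{-6\ell}<g$. Hence $e^{-12g/\omega_s}\le e^{-12\ell}\le(g/s)^2$. Node $a$ has one expected example per block, and its weights in block $s+1$ are at most $\omega_s$. Taking $\lambda=12g$ gives
\[
\E\chi_a\le12g+1+\sum_{s\le d}e^{-12g/\omega_s}\le12g+1+e^3g+\sum_{s\ge e^3g}(g/s)^2\lesssim g.
\]
This completes the proof of Theorem~\ref{t:profile}.\qed

\subsection*{Proof of Theorem~\ref{t:minimax}}
Put $\epsilon=\rho^2/d\le1$.

\medskip\noindent\textbf{Upper Bound:}
On $\mathcal H$ we have $Q\le n\rho$, and the version of $M_p$ with expected degrees is at most $\rho$. Take $\delta=e^{-n}\le\epsilon$, so that $\varepsilon_p\le4p\epsilon$. Let $\hat\x$ minimize $\bar\alpha$ over $\mathcal H$, and let $\x^*$ attain $L^*$. Since $\bar\alpha(\hat\x)\le\bar\alpha(\x^*)$, Corollary~\ref{c:rates} gives, with probability at least $1-\delta$,
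\[
\err(\hat\x)\le\bar\alpha(\x^*)+K_p\Big(\bar\alpha(\x^*)^{\frac12-\frac1p}\epsilon^{\frac12}+\epsilon^{\frac p{p+2}}\Big),
\]
where $K_p$ depends only on $p$. Take expectations, using $\E\bar\alpha(\x^*)=L^*\le L$ and Jensen's inequality. The failure event adds at most $\epsilon$.

\medskip\noindent\textbf{Lower Bound:}
Set
\[
\theta=\max\{L,\epsilon^{p/(p+2)}\},\qquad R^2=\rho\,\theta^{-2/p},\qquad k=\lfloor\rho R^2/16\rfloor\ge\rho R^2/32.
\]
Since $\theta^{1+2/p}\ge\epsilon$, we have $\theta n_0/k\ge16n_0/d\ge16$. Choose $k$ disjoint groups in $U$, each of size $\lfloor\theta n_0/k\rfloor$. They cover a fraction $\theta'\in[\theta/2,\theta]$ of $U$. A \emph{cell} is a set $\{a\}\times I$, with $a\in V$ and $I$ a group. The expected number of examples in a cell is
\[
\nu=d\theta'/k\le32\,\theta^{1+2/p}/\epsilon.
\]
Give each cell an independent fair sign $s_{a,I}$. Labels in that cell have mean $\tau s_{a,I}$, with $\tau\in(0,1]$ chosen below. All other labels are $+1$.

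Put $\x_b=R\,\e_I$ for $b\in I$, and $\x_b=\sqrt2\,\e_0$ for the remaining $b\in U$. Put $\x_a=\sqrt2\,\e_0+\frac2R\sum_Is_{a,I}\e_I$. Then $\|\x_a\|^2\le2+\rho/4\le\rho/2$, and
\[
\frac1n\sum_vq_v^{p/2}\le\frac12\big((\rho/2)^{p/2}+\theta R^p+2^{p/2}\big)\le\rho^{p/2}.
\]
So $\x\in\mathcal H$. Its score is $2s_{a,I}$ on each cell and $2$ elsewhere. Thus $L^*$ equals the Bayes error $\theta'(1-\tau)/2$. The excess error of any predictor is at least $\tau$ times the probability of the pairs in cells on which it fails to output the sign $s_{a,I}$.

If $L\le\epsilon^{p/(p+2)}$, take $\tau=1$. Then $L^*=0$ and $\nu\le32$. A cell is unobserved with probability $(1-\nu/m)^m\ge e^{-64}$, and in that case its sign is independent of the data. The expected excess error is $\gtrsim\theta=\epsilon^{p/(p+2)}$, which is the larger term of the claimed rate.

Otherwise $\theta=L$. Take $\tau=\frac1{16}(\epsilon/\theta^{1+2/p})^{1/2}\le\frac1{16}$, and note that $L^*\le L$. Flipping one sign changes the law of the sample by Kullback--Leibler divergence
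\[
\nu\tau\ln\frac{1+\tau}{1-\tau}\le3\nu\tau^2\le\frac38.
\]
By Pinsker's inequality the total variation distance is below $1/2$. So any algorithm misses the sign on each pair in a cell with probability at least $1/4$. The expected excess error is at least $\theta\tau/8\gtrsim L^{1/2-1/p}\epsilon^{1/2}$, which is now the larger term.

In both cases some fixed choice of the signs is at least as hard as the average.\qed

\end{document}
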